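# How Far Does Batch Normalization Control Binary Gradients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary neural networks (BNNs) rely on batch normalization (BatchNorm) to keep their gradients in range. We determine the gradient variance of such a network at initialization, at finite width $K$ and fixed batch size, with no independence assumption on the backward pass. Each layer multiplies the variance by a width ratio and an explicit constant. The formula holds across order $K/\log K$ layers, and this order is optimal. For batches of at least ten samples, we also prove that the forward mean field map converges globally.

## 1 Introduction

BNNs keep only the signs of weights and activations. They are trained with a straight-through estimator (Hubara et al., 2018), almost always together with BatchNorm (Ioffe and Szegedy, 2015). Sari, Belbahri and Partovi Nia (2019) explain this practice by a variance formula. With widths $K_j$, their Theorem 1 says that layer $j$ multiplies the gradient variance by $K_{j+1}$ without BatchNorm, and by $K_{j+1}/K_{j-1}$ with it, up to an error that vanishes for large batches. The derivation treats gradients as independent of the forward pass and leaves out the clipping in the estimator.

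The closest sharper result is due to Yang et al. (2019), who compute the gradient growth rate of full-precision BatchNorm networks at finite batch size. They take infinite width, use independent weights in the backward pass, and need a differentiable activation. They also assume that the Gram matrix of the batch converges to a symmetric fixed point, which they prove only for the identity activation.

At finite width, Joudaki et al. (2023a) control the forward pass under an ergodicity assumption. Meterez et al. (2024) bound gradients for linear activations, orthogonal weights and no centring. Without BatchNorm, Blumenfeld et al. (2019) give a mean field theory of quantized activations, and Hanin and Nica (2020) treat ReLU gradients when depth and width grow together.

We analyse the finite binary network itself. i) We prove the convergence assumed by Yang et al. for the sign activation and batch size $B\ge10$; we know of no earlier proof for a nonlinear activation. ii) For $B\ge4$ we prove a variance formula with the exact factor $\rho$ per layer. The formula of Sari et al. is its large-batch limit when there is no clipping, whereas the usual clipping gives $\rho\to0.683$. iii) We show that the formula holds across $cK/\log K$ layers and can fail across $CK/\log K$ layers.

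All results concern fully connected networks at initialization. The constants depend on $B$ and are not optimized.

## 2 Preliminaries

Let $B\ge4$ and $n=B-1$. Write $J=\mathbf 1\mathbf 1^\top$, $P=I-J/B$ and $H=\mathbf 1^\perp\subset\mathbb R^B$. Matrix norms are Frobenius norms, and $\circ$ is the entrywise product.

**Network.** The input $X^0\in\{\pm1\}^{B\times K_0}$ is fixed. The matrices $W^j\in\{\pm1\}^{K_{j-1}\times K_j}$ have independent uniform entries, as produced by any continuous symmetric initialization of the latent weights. Put $S^j=X^{j-1}W^j$. For $j<L$, a column $s$ of $S^j$ gives the column $x$ of $X^j$ through
$$\sigma^2=|Ps|^2/B+\varepsilon,\qquad z=\gamma Ps/\sigma,\qquad x=\operatorname{sign}z .$$
Here $\gamma,\varepsilon>0$ are fixed and $\operatorname{sign}0=1$. We assume $K\le K_j\le C_0K$ for $j<L$. The number of outputs $K_L$ is fixed.

Backpropagation replaces $\operatorname{sign}'$ by a function $h\ge0$. We assume that $h$ is bounded, even, nonincreasing on $[0,\infty)$ and positive near $0$. The clipped estimator is $h=\mathbf 1_{[-1,1]}$. The Jacobian of $s\mapsto Px$ is then
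$$\mathcal A(s)=\frac\gamma\sigma\,P\operatorname{diag}(h(z))\Big(P-\frac{Pss^\top P}{B\sigma^2}\Big).$$

**Loss.** Let $\mathcal L=\ell(\Xi)$ with $\Xi=PS^L/\sqrt{K_{L-1}}$, and put $g=P\nabla\ell(\Xi)$. We assume that $\nabla\ell$ is bounded and Lipschitz. We also assume that, for each nonzero $v\in H$, the function $v^\top\nabla\ell$ does not vanish on all centred matrices. Cross-entropy with $K_L\ge2$ and any fixed labels qualifies. The quantities of interest are
$$V_l=\frac1{BK_l}\sum_{b,k}\operatorname{Var}\frac{\partial\mathcal L}{\partial s^l_{bk}}\quad(l<L),\qquad V_L=\frac1{BK_L}\,\mathbb E\Big\|\frac{\partial\mathcal L}{\partial S^L}\Big\|^2 .$$

**Input.** Let $\Sigma^j=PX^j(X^j)^\top P/K_j$. We assume one of the following.

- **(A)** $B\ge10$, and all $2\times2$ principal minors of $\Sigma^0$ are at least a fixed $\zeta>0$. This says that no two centred samples are nearly parallel.
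- **(B)** $B\ge4$, and $\|\Sigma^0-P\|\le\zeta_B$ for a small constant $\zeta_B$. Independent uniform inputs satisfy this with probability at least $1-e^{-cK}$.

The constants $c,C$ and those in $O(\cdot)$ depend only on $B,\gamma,\varepsilon,h,\ell,C_0,\zeta$, and $K$ is sufficiently large. Set $\delta=K^{-1/2}\log^4K$.

## 3 Effect of BatchNorm on the Forward Pass

Let $\mathcal C$ be the compact set of matrices $PMP$, where $M$ is a correlation matrix. For $\Sigma\in\mathcal C$ with positive diagonal, put $r_i=\sqrt{\Sigma_{ii}}$ and $R_{ij}=\Sigma_{ij}/(r_ir_j)$. If $\xi\sim N(0,\Sigma)$, Sheppard's formula gives the covariance of $P\operatorname{sign}\xi$ as
$$\Phi(\Sigma)=Pf(R)P,\qquad f(t)=\tfrac2\pi\arcsin t,$$
with $f$ applied entrywise. Put $\omega=1/n$, $\lambda_*=1+f(\omega)$ and $\Sigma_*=\lambda_*P$. The map $\Phi$ sends every positive multiple of $P$ to $\Sigma_*$.

**Theorem 1.**

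*(a) If $B\ge4$, then $\|\Phi(\Sigma)-\Sigma_*\|\le0.95\,\|\Sigma-\Sigma_*\|$ near $\Sigma_*$.*

*(b) If $B\ge10$, then $\Phi^j(\Sigma)\to\Sigma_*$ for every $\Sigma\in\mathcal C$ whose $2\times2$ principal minors are positive.*

Some condition is needed in (b), since duplicated samples stay duplicated. Our Lyapunov function is the isometry of Joudaki et al. (2023b), restricted to $H$. Their monotonicity argument does not apply directly, because centring makes $R$ singular.

**Proof of Theorem 1.** (a) For symmetric $E=PEP$, differentiation gives
$$d\Phi_{\Sigma_*}(E)=\frac{(1+\omega)f'(\omega)}{\lambda_*}\Big(E-\frac Bn\,P\operatorname{diag}(E)P\Big).$$
The operator $E\mapsto P\operatorname{diag}(E)P$ is positive semidefinite. Its top eigenvalue is that of $P\circ P$, namely $n/B$. Hence the derivative has operator norm at most $\frac2\pi\sqrt{(1+\omega)/(1-\omega)}<0.91$.

(b) Write $f(t)=\sum_{j\ge0}a_jt^{2j+1}$, where $a_j=\frac{2g_j}{\pi(2j+1)}$ and $g_j=4^{-j}\binom{2j}j$. The Schur powers of $R$ are positive semidefinite and tend to $I$, so $f(R)\succ0$. After one step we may therefore assume that $\Sigma$ is positive definite on $H$. Define
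$$\mathcal I(\Sigma)=\frac{\det(\Sigma|_H)}{(\operatorname{tr}\Sigma/n)^n}\in(0,1].$$
It equals $1$ only for multiples of $P$.

*Step 1: a decomposition.* The matrix $R$ is the Gram matrix of unit vectors $u_i\in\mathbb R^n$. Since $\|\sum y_iu_iu_i^\top\|^2\ge(\sum y_i)^2/n$, we have $R\circ R\succeq\omega J$. Therefore
$$Q=\frac{R+\omega J}{1+\omega},\qquad T=\frac{R\circ R-\omega^2J}{1-\omega^2}$$
are correlation matrices. With $b_j=\sum_{k\ge j}a_k\omega^{2(k-j)}\ge a_j$,
$$f(t)/t=b_0+(t^2-\omega^2)\sum_{j\ge1}b_jt^{2j-2}. \tag{1}$$
It follows that
$$f(R)+f(\omega)J=b_0(1+\omega)Q+(1-b_0)Y,\qquad Y=\frac{1-\omega^2}{1-b_0}\sum_{j\ge1}b_j\,T\circ R^{\circ(2j-1)}. \tag{2}$$
Here $Y$ is a correlation matrix, and the coefficients of $Q$ and $Y$ sum to $\lambda_*$.

*Step 2: two determinant bounds.* We claim
$$\det Q\ge\mathcal I(\Sigma),\qquad \det T\ge\mathcal I(\Sigma)^{2B/n}. \tag{3}$$
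For this step, rescale so that $\operatorname{tr}\Sigma=n$. Then $\prod r_i^2\le(n/B)^B$. The adjugate of $R$ is $\mathcal I\,rr^\top/(B\prod r_i^2)$, so AM–GM gives
$$\det Q=\Big(\frac nB\Big)^{B}\frac{\mathcal I\,(\sum r_i)^2}{nB\prod r_i^2}\ge\Big(\frac nB\Big)^n\frac{\mathcal I}{(\prod r_i^2)^{n/B}}\ge\mathcal I .$$

Next, let $\Pi_0$ be the orthogonal projection of $H\otimes H$ onto the span of the $B$ independent vectors $Pe_i\otimes Pe_i$. The compression of $\Sigma\otimes\Sigma$ to this span has determinant $\det(\Sigma\circ\Sigma)/\det(P\circ P)$. By Jensen's inequality in an eigenbasis of the compression, the logarithm of this ratio is at least
$$\operatorname{tr}\big[\Pi_0(\log\Sigma\otimes I+I\otimes\log\Sigma)\big].$$
Both partial traces of $\Pi_0$ commute with all permutations and have trace $B$, so they equal $(B/n)P$. Thus $\det(\Sigma\circ\Sigma)\ge\det(P\circ P)\,\mathcal I^{2B/n}$.

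Finally, $R\circ R\succeq\omega J$ gives $\mathbf 1^\top(R\circ R)^{-1}\mathbf 1\le n$. Hence
$$\det T\ge\frac{1-\omega}{(1-\omega^2)^B}\det(R\circ R)\ge\frac{1-\omega}{(1-\omega^2)^B}\Big(\frac Bn\Big)^{2B}\det(P\circ P)\,\mathcal I^{2B/n}.$$
The prefactor equals $1$, because $\det(P\circ P)=(\frac{n-1}B)^n\frac nB$. This proves (3).

*Step 3: an absorbing set.* From now on $n\ge9$. Suppose $\Sigma\succeq\lambda P$ with $\lambda>0$. Since $\Sigma$ is the Gram matrix of unit vectors minus their mean, $r_i\le2n/B$. Testing $\Sigma$ on $e_i/r_i\pm e_k/r_k$ gives, for $i\ne k$,
$$1-|R_{ik}|\ge(1-\omega^2)\lambda/4\ge0.246\,\lambda .$$
Let $m$ be the least integer with $0.246(2m-1)\lambda\ge\log8n$. For $j\ge m$, diagonal dominance gives $T\circ R^{\circ(2j-1)}\succeq\frac78I$.

We have $g_j/(2j+1)\ge g_j-g_{j+1}$, and Wallis' inequality gives $g_m\ge(\pi(m+\frac12))^{-1/2}$. Consequently
$$(1-b_0)\lambda_{\min}(Y)\ge\frac78\cdot\frac{80}{81}\cdot\frac2\pi\,g_m\ge\chi(\lambda):=\frac{0.31}{\sqrt{2+2.04\log(8n)/\lambda}} .$$
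By (2), $\Phi(\Sigma)\succeq\chi(\lambda)P$. The function $\chi$ is increasing, and $\chi(\lambda)\ge1.02\lambda$ for $\lambda\le\lambda_0:=0.045/\log8n$. So the orbit enters the compact set $\mathcal C_0=\{\Sigma\in\mathcal C:\Sigma\succeq\lambda_0P\}$ and stays there. Since $1-b_0\le1-2/\pi$, on $\mathcal C_0$ we have
$$\lambda_{\min}(Y)\ge0.123/\log8n>(2/3)^n. \tag{4}$$
The last inequality holds at $n=9$, and $(2/3)^n\log8n$ is decreasing.

*Step 4: the gain from Schur powers.* For a Gram matrix $M$, let $\operatorname{piv}_iM$ be the squared distance from the $i$th vector to the span of the earlier ones. The pivots multiply to $\det M$. Each pivot is at least $\lambda_{\min}(M)$, and is concave in $M$ because it is a minimum of linear functions. For correlation matrices, projection onto the tensor product of the two spans gives an inequality of Oppenheim type:
$$1-\operatorname{piv}_i(M\circ M')\le(1-\operatorname{piv}_iM)(1-\operatorname{piv}_iM').$$

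Let $\nu=\operatorname{piv}_iT\in(0,1]$ and $t=\sqrt{1-(1-\omega^2)\nu}$. Then $1-\operatorname{piv}_i(R\circ R)\le t^2$, so
$$1-\operatorname{piv}_i\big(T\circ R^{\circ(2j-1)}\big)\le(1-\nu)t^{2j-2}.$$
By (1) and (2),
$$\operatorname{piv}_iY\ge\varphi(\nu):=\frac{1-f(t)/t}{1-b_0}.$$
The function $\varphi$ is concave, and $\varphi(1)=1$.

We use the Shafer–Fink type inequality $x(2+(\pi-2)\cos x)\le\pi\sin x$ on $[0,\pi/2]$ (Malešević, 2007). To check it, note that the difference of the two sides vanishes at both endpoints, and that its derivative $\sin x\,[(\pi-2)x-2\tan(x/2)]$ is first positive and then negative. Taking $t=\sin x$ gives
$$\varphi(\nu)\ge\frac{(\pi/2)\sqrt{1-t^2}}{1+(\pi/2-1)\sqrt{1-t^2}}\ge\varphi_0(\nu):=\frac{1.56\sqrt\nu}{1+0.58\sqrt\nu}.$$

Put $p=n/(2B)\in[0.45,0.5)$ and $\nu_0=(2/3)^{2B}$. We show that $\operatorname{piv}_iY>\nu^p$ whenever $\nu<1$.

- If $\nu\le\nu_0$, this follows from (4).
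- If $\nu_0\le\nu\le\frac12$, then $\log(\varphi_0(\nu)/\nu^p)$ is concave in $\log\nu$, so it suffices to check the endpoints. At $\nu_0$ the ratio is $1.04/(1+0.58(2/3)^B)>1$. At $\frac12$ we have $\varphi_0>0.78>2^{-p}$.
- If $\frac12\le\nu<1$, concavity gives $\varphi(\nu)\ge1-0.44(1-\nu)>1-p(1-\nu)\ge\nu^p$.

Multiplying over $i$ and using (3), we get $\det Y\ge(\det T)^p\ge\mathcal I(\Sigma)$ on $\mathcal C_0$. Moreover $\det Y>\mathcal I(\Sigma)$ unless $\mathcal I(\Sigma)=1$.

*Step 5: convergence.* Let $M=(f(R)+f(\omega)J)/\lambda_*$ and $s=\mathbf 1^\top M\mathbf 1/B$. Fischer's inequality gives $\det M\le s\det(PMP|_H)$, and AM–GM gives $s((B-s)/n)^n\le1$. So $\mathcal I(\Phi(\Sigma))\ge\det M$.

By (2), $M$ is a proper convex combination of $Q$ and $Y$. Log-concavity of the determinant now gives $\mathcal I(\Phi(\Sigma))>\mathcal I(\Sigma)$ on $\mathcal C_0$, unless $\mathcal I(\Sigma)=1$. Every limit point of the orbit is therefore a multiple of $P$. Its image $\Sigma_*$ is also a limit point, and (a) finishes the proof. ∎

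## 4 BatchNorm and Gradient Variance

For nonzero $\xi\in H$, put
$$\theta=\frac{\xi}{|\xi|},\qquad D=\operatorname{diag}\big(h(\gamma\sqrt B\,\theta)\big),\qquad\Pi=P-\theta\theta^\top,\qquad A(\xi)=\frac{\gamma\sqrt B}{|\xi|}\,PD\Pi .$$
Write $\mathbb E_\Sigma$ for expectation under $\xi\sim N(0,\Sigma)$. Permutation symmetry and $\mathbb E_{\Sigma_*}|\xi|^{-2}=1/(\lambda_*(n-2))$ give
$$\mathbb E_{\Sigma_*}A^\top A=\mathbb E_{\Sigma_*}AA^\top=\rho P,\qquad \rho=\frac{\gamma^2B\;\mathbb E\|PD\Pi\|^2}{\lambda_*(B-1)(B-3)}, \tag{5}$$
where $\theta$ is uniform on the unit sphere of $H$.

**Theorem 2.** *Assume (A) or (B). If $2\le l<L\le e^{cK}$ and $L-l\le cK/\log K$, then*
$$V_l=V_L\prod_{j=l}^{L-1}\Big(\rho\,\frac{K_{j+1}}{K_{j-1}}\Big)\cdot\exp\Big\{O\Big(0.95^{\,l}+(L-l)\frac{\log^4K}{\sqrt K}\Big)\Big\}. \tag{6}$$
*Without the restriction on $L-l$, (6) holds with each variance in $V_l$ replaced by $\mathbb E[(\partial\mathcal L/\partial s^l_{bk})^2\mathbf 1_{\mathcal E}]$. Here $\mathcal E$ is an event determined by the activations, with probability at least $1-e^{-cK}$.*

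Because both passes use the same weights, part of the gradient is aligned with the activations. Each layer adds only $O(1/K)$ of the squared norm to this part. If the aligned part grew faster than the rest, however, it would dominate after $O(\log K)$ layers. Lemma 1 rules this out. Both lemmas below are proved in the Appendix.

**Lemma 1.** *There is $\rho_1\in(0,\rho)$ such that $\mathbb E_{\Sigma_*}|A(\xi)\Lambda\xi|^2\le\rho_1\lambda_*\|\Lambda\|^2$ for every linear map $\Lambda:H\to H$.*

A *type* is a nonconstant vector $\tau\in\{\pm1\}^B$. Fix $X=X^j$, with centred Gram matrix $\Sigma$ and with $N_\tau$ columns equal to $\tau$. For a uniform sign vector $w$, put $s=Xw$ and $Z_\tau=N_\tau^{-1/2}\sum_{i:x_i=\tau}w_i$, with $Z_\tau=0$ if $N_\tau=0$. Then $Ps$ is a function of $Z$. For independent standard normals $G_\tau$, put
$$\xi=\sum_\tau\sqrt{N_\tau/K_j}\;G_\tau P\tau\sim N(0,\Sigma).$$

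**Lemma 2.** *Fix $\zeta'>0$.*

*(a) There is a coupling with $\mathbb E|Ps/\sqrt{K_j}-\xi|=O(\delta)$. If all $\Sigma_{ii}\ge\zeta'$, it also satisfies $\mathbb P(\operatorname{sign}Ps\ne\operatorname{sign}\xi)=O(\delta)$.*

*(b) Suppose $\Sigma\succeq\zeta'P$. Let $F(A,Z,x)$ be a product of at most two entries of $A$, at most two entries $Z_\tau$ with $N_\tau\ge\zeta'K$, and a function of $x$ bounded by $1$. Then*
$$\mathbb EF\big(\sqrt{K_j}\,\mathcal A(s),Z,\operatorname{sign}Ps\big)=\mathbb EF\big(A(\xi),G,\operatorname{sign}\xi\big)+O(\delta)=O(1).$$

**Proof of Theorem 2.**

*Step 1: the forward event.* Let $d_j=\|\Sigma^j-\Sigma_*\|$ and $p_\tau=\mathbb P_{\Sigma_*}(\operatorname{sign}\xi=\tau)>0$. Let $\eta>0$ be small; it is fixed in Step 4. Call layer $j$ *good* if $d_j\le\eta$ and $|N_\tau/K_j-p_\tau|\le\sqrt\eta$ for every type.

Given $X^j$, the columns of $X^{j+1}$ are iid. If the diagonal of $\Sigma^j$ is bounded below, Lemma 2(a) gives $\mathbb E[\Sigma^{j+1}\mid X^j]=\Phi(\Sigma^j)+O(\delta)$. By Theorem 1(a) and Hoeffding's inequality, a good layer is followed by a good layer except with probability $e^{-cK}$. One column changes $\Sigma^{j+1}$ by $O(1/K)$, so at a good layer
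$$\mathbb E[d_{j+1}\mid X^j,w_k^{j+1}]\le0.95\,d_j+O(\delta) \tag{7}$$
for every column $w_k^{j+1}$ of $W^{j+1}$.

The admissible matrices $\Sigma^0$ form a compact set, on which $\Phi^j\to\Sigma_*$. Under (A) this is Theorem 1(b). Under (B) it follows from $\Phi(P)=\Sigma_*$ and Theorem 1(a). Local contraction and compactness make the convergence uniform, and the iterates with $j\ge1$ are uniformly positive definite on $H$.

Apply Hoeffding's inequality and the continuity of $\Phi$ a bounded number of times. This gives constants $j_0\ge2$ and $\zeta'>0$ such that the following hold, except with probability $Le^{-cK}$:

- $\Sigma^j\succeq\zeta'P$ for $1\le j<L$;
- all $N_\tau\ge\zeta'K$ in layers $2\le j<L$;
- all layers $j_0\le j<L$ are good.

Let $\mathbf 1_j$ indicate that these conditions hold up to layer $j$, and let $\mathcal E=\{\mathbf 1_{L-1}=1\}$. By (7), $\mathbb E[d_j\mathbf 1_j]=O(0.95^j+\delta)$.

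*Step 2: one layer.* Like Marion et al. (2022), we differentiate in forward mode. Fix $b,k$ and write $\partial=\partial\mathcal L/\partial s^l_{bk}$. Let $U^l$ have $k$th column $\mathcal A(s^l_k)e_b$ and zeros elsewhere. Let $U^{j+1}$ have columns $\mathcal A(s_i^{j+1})U^jw_i^{j+1}$. The chain rule gives
$$\partial=K_{L-1}^{-1/2}\operatorname{tr}\big(g^\top U^{L-1}W^L\big).$$

Condition on $W^1,\dots,W^j$, where $j\ge l$ and $\mathbf 1_j=1$. Drop the index $j$, use primes for layer $j+1$, and put $\kappa=K_{j+1}/K_j$.

Define $\bar U$ by averaging the columns of $U$ within each type, and by zero where the column of $X$ is constant. Put $U^\circ=U-\bar U$ and $\alpha=\|\bar U\|^2$. Thus $\alpha$ measures the aligned part, and $\bar Uw=\sum_\tau y_\tau Z_\tau$ with $\sum|y_\tau|^2=\alpha$.

Given $Z$, the weights are exchangeable within each type and independent across types. The columns $u_i^\circ$ sum to zero within each type. Hence
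$$\mathbb E[U^\circ w\mid Z]=0,\qquad\operatorname{Cov}(U^\circ w\mid Z)=\sum_i(1-\varrho_i)\,u_i^\circ u_i^{\circ\top}. \tag{8}$$
Here $\varrho_i=(Z_\tau^2-1)/(N_\tau-1)$ if $x_i=\tau$, and $\varrho_i=0$ if $x_i$ is constant.

Write $\|U\|_\Gamma^2=\operatorname{tr}(U^\top\Gamma U)$ and $\mathcal T_\Sigma\Gamma=\mathbb E_\Sigma[A^\top\Gamma A]$. Note that $\|U\|_\Gamma^2=\|U^\circ\|_\Gamma^2+\|\bar U\|_\Gamma^2$. For bounded $\Gamma\succeq0$, (8) and Lemma 2(b) give
$$\mathbb E\|U'\|_\Gamma^2=\kappa\|U\|^2_{\mathcal T_\Sigma\Gamma}+O(\alpha+\delta\|U\|^2). \tag{9}$$

For the aligned part, let $m_\tau=\mathbb E[u_1'\mathbf 1\{x_1'=\tau\}]$. Independence of the new columns gives
$$\mathbb E\Big|\sum_iu_i'\mathbf 1\{x_i'=\tau\}\Big|^2\le K_{j+1}^2|m_\tau|^2+O(\|U\|^2).$$
Gaussian regression gives $\mathbb E[\sum y_\tau G_\tau\mid\xi]=\Lambda\xi$ with $\operatorname{tr}(\Lambda\Sigma\Lambda^\top)\le\alpha$. By (8) and Lemma 2(b),
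$$\sqrt{K_j}\,m_\tau=\mathbb E_\Sigma\big[A(\xi)\Lambda\xi\,\mathbf 1\{\operatorname{sign}\xi=\tau\}\big]+O(\delta\sqrt\alpha).$$
The integrand is bounded by $C\|\Lambda\|$. Since $\alpha'=\sum_\tau|\sum_iu_i'\mathbf 1\{x_i'=\tau\}|^2/N_\tau'$, we obtain
$$\mathbb E[\alpha'\mathbf 1_{j+1}]=O(\alpha+\|U\|^2/K). \tag{10}$$

If $j\ge j_0$, we may replace $\mathbb E_\Sigma$ by $\mathbb E_{\Sigma_*}$ at cost $O(\eta\sqrt\alpha)$. We also have $\|\Lambda\|^2\le\alpha/(\lambda_*-\eta)$, and $N_\tau'\ge(p_\tau-\sqrt\eta)K_{j+1}$ when $\mathbf 1_{j+1}=1$. Cauchy–Schwarz on each event $\{\operatorname{sign}\xi=\tau\}$, followed by Lemma 1, gives
$$\mathbb E[\alpha'\mathbf 1_{j+1}]\le\kappa\big(\rho_1+O(\sqrt\eta)\big)\alpha+O(\delta\|U\|^2). \tag{11}$$
At good layers, the implied constants do not depend on $\eta$.

*Step 3: many layers.* Let $\Gamma(\Sigma)$ be the value of $\mathbb E[gg^\top]$ when $\Xi$ has iid $N(0,\Sigma)$ columns. If $\Sigma$ is positive definite on $H$, then so is $\Gamma(\Sigma)$, by the assumption on $\ell$. Define
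$$\Gamma_{L-1}=\Gamma(\Sigma_*),\qquad\Gamma_j=\rho^{-1}\mathcal T_{\Sigma_*}\Gamma_{j+1}.$$
By (5), all $\Gamma_j$ have the same trace and satisfy $cP\preceq\Gamma_j\preceq CP$. Differentiating the Gaussian density shows that $\mathcal T_\Sigma$ and $\Gamma(\Sigma)$ are Lipschitz near $\Sigma_*$. This uses the local integrability of $|\xi|^{-2}$ for $n\ge3$.

Put $\Delta=d\,\|U\|^2+\alpha$ and let $j\ge j_0$. We always have $\|U'\|^2\le CK^2\|U\|^2$, so inserting $\mathbf 1_{j+1}$ into (9) costs an exponentially small multiple of $\|U\|^2$. Thus
$$\mathbb E\big[\|U'\|^2_{\Gamma_{j+1}}\mathbf 1_{j+1}\big]=\kappa\rho\|U\|^2_{\Gamma_j}+O(\Delta+\delta\|U\|^2). \tag{12}$$
Fix $\vartheta$ with $\max(0.95,\rho_1/\rho)<\vartheta<1$. Apply (7) to each term of $d'\|U'\|^2=\sum_id'|u_i'|^2$, and then use (9) and (11). For small $\eta$ this gives
$$\mathbb E[\Delta'\mathbf 1_{j+1}]\le\kappa\rho\vartheta\Delta+O(\delta\|U\|^2). \tag{13}$$

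Define $\Psi_j^\pm=\|U^j\|^2_{\Gamma_j}\pm M\Delta_j$. Choose $M$, independently of $\eta$, so large that the term $O(\Delta)$ in (12) is at most $\frac12\kappa\rho M(1-\vartheta)\Delta$ in absolute value. Combining (12) and (13), and removing the conditioning, yields
$$\begin{aligned}\mathbb E[\Psi^+_{j+1}\mathbf 1_{j+1}]&\le\kappa\rho(1+C\delta)\,\mathbb E[\Psi_j^+\mathbf 1_j],\\ \mathbb E[\Psi^-_{j+1}\mathbf 1_{j+1}]&\ge\kappa\rho(1-C\delta)\,\mathbb E[\Psi_j^-\mathbf 1_j].\end{aligned} \tag{14}$$
The second line uses $(1+\vartheta)/2\le1-C\delta$. It does not require $\Psi^-_j\ge0$.

*Step 4: the two ends.* Let $\mathcal G$ be generated by the hidden weights and the vectors $Z$ of the columns of $W^L$. Then $g$ is $\mathcal G$-measurable. Condition on hidden weights for which $\mathcal E$ holds. By (8) and Lemma 2(a), both $K_{L-1}\mathbb E\,\partial^2$ and $K_{L-1}\mathbb E\operatorname{Var}(\partial\mid\mathcal G)$ equal
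$$\|U\|^2_{\Gamma(\Sigma)}+O(\alpha+\delta\|U\|^2), \tag{15}$$
evaluated at layer $L-1$. If that layer is good, (15) lies between $\Psi^-_{L-1}$ and $\Psi^+_{L-1}$ up to factors $1+O(\delta)$, after enlarging $M$.

Suppose first that $l>j_0$. The matrix $U^l$ has only one nonzero column, so $\alpha_l\mathbf 1_l=O(\|U^l\|^2/K)$. On $\{\mathbf 1_{l-1}=1\}$, Lemma 2(b) and (7) give
$$K_{l-1}\,\mathbb E[\Psi_l^\pm\mathbf 1_l\mid W^1,\dots,W^{l-1}]=\rho(\Gamma_{l-1})_{bb}+O(d_{l-1}+\delta).$$
Now fix $\eta$ so small that this error is less than half the main term, and that $M\eta P\preceq\Gamma_j/2$ for all $j$. Iterating (14) shows that both $\mathbb E[\partial^2\mathbf 1_{\mathcal E}]$ and $\mathbb E[\operatorname{Var}(\partial\mid\mathcal G)\mathbf 1_{\mathcal E}]$ equal
$$\frac{\rho^{L-l}(\Gamma_{l-1})_{bb}}{K_{l-1}K_l}\exp\big\{O(0.95^l+(L-l)\delta)\big\}. \tag{16}$$

If $2\le l\le j_0$, we need (16) only up to a constant factor. For $\Sigma\succeq\zeta'P$, comparison with isotropic Gaussian densities gives $cP\preceq\mathcal T_\Sigma P\preceq CP$. A bounded number of applications of (9) and (10) then gives
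$$\mathbb E[\|U^j\|^2\mathbf 1_j]\asymp K^{-1},\qquad\mathbb E[\alpha_j\mathbf 1_j]=O(K^{-2})\qquad\big(l\le j\le\min(j_0,L-1)\big).$$
The indicators cost only $K^{O(1)}e^{-cK}$ here. If $L-1\le j_0$, apply (15) directly. Otherwise $\mathbb E[\Psi^\pm_{j_0}\mathbf 1_{j_0}]\asymp K^{-1}$, and we continue with (14). So (16) holds for all $l\ge2$.

Step 1 and Lemma 2(a) also give
$$V_L=\frac{\mathbb E\|g\|^2}{BK_LK_{L-1}}=\frac{\operatorname{tr}\Gamma_{L-1}}{BK_LK_{L-1}}\,e^{O(0.95^L+\delta)}.$$
Average (16) over $b$ and use $\operatorname{tr}\Gamma_{l-1}=\operatorname{tr}\Gamma_{L-1}$. This proves the statement on $\mathcal E$.

*Step 5: removing the event.* Deterministically $\partial^2\le K^{3(L-l)}$, while (16) is at least $K^{-4(L-l)}$. For $L\le e^{cK}$ with $c$ small, we have $\mathbb P(\mathcal E^c)\le e^{-c_1K}$ for some fixed $c_1>0$. If $L-l\le c_1K/(8\log K)$, then $\mathbb E[\partial^2\mathbf 1_{\mathcal E^c}]$ is at most $\delta$ times (16). Since
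$$\mathbb E[\operatorname{Var}(\partial\mid\mathcal G)\mathbf 1_{\mathcal E}]\le\operatorname{Var}\partial\le\mathbb E\,\partial^2,$$
formula (6) follows. ∎

Theorem 2 has two consequences for initialization.

i) For $h\equiv1$ and $\gamma=1$,
$$\rho=\frac{B(B-2)}{(B-1)(B-3)\lambda_*}=1+\frac{2-2/\pi}{B}+O(B^{-2}).$$
This recovers the factor of Sari et al. as $B\to\infty$. It also identifies the finite-batch correction, which compounds with depth.

ii) For general $h$, we have $\rho\to\gamma^2\,\mathbb Eh(\gamma G)^2$ as $B\to\infty$, where $G$ is standard normal; see (17). For the clipped estimator with $\gamma=1$, the limit is $\mathbb P(|G|\le1)\approx0.683$. At constant width and large batch size, the gradient therefore vanishes exponentially. Taking $\gamma\approx1.37$ makes the limit $1$ and leaves all activations unchanged. This parallels the slope tuning of Blumenfeld et al. (2019) for networks without BatchNorm.

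## 5 Examples

We now treat the network without BatchNorm, and show that the depth range in Theorem 2 is optimal. Both results rest on one scalar computation, proved in the Appendix.

**Lemma 3.** *Consider one sample, with $s^j=x^{j-1}W^j$ and $x^j=\operatorname{sign}s^j$. Replace $\operatorname{sign}'$ by a bounded even function $\psi$ with $|s\psi(s)|\le C$. Let $q_N$ be the mean of $\psi^2$ at a sum of $N$ uniform signs, and suppose $q_{K_j}\ge c/\sqrt K$ for $j<L$. Then $u^j=\partial x^j/\partial s_k^l$ satisfies, at every depth,*
$$\mathbb E|u^{L-1}|^2=q_{K_{l-1}}\prod_{j=l+1}^{L-1}\big(K_jq_{K_{j-1}}\big)\cdot e^{O((L-l)/K)}.$$

**No BatchNorm.** For the clipped estimator, $q_N\sim\sqrt{2/(\pi N)}$ for even $N$, and $q_N\sim2\sqrt{2/(\pi N)}$ for odd $N$. Lemma 3 gives
$$\mathbb E\Big|\frac{\partial s^L}{\partial s_k^l}\Big|^2=\prod_{j=l}^{L-1}\big(K_{j+1}q_{K_{j-1}}\big)\cdot e^{O((L-l)/K)}.$$
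This is the ratio of gradient variances when the output gradients are iid, centred and independent of the weights. So gradients do explode, but the factor per layer has order $\sqrt K$ rather than $K$.

**Rare collapse.** With exponentially small probability, a batch collapses to two points. The same $\sqrt K$ growth then appears despite BatchNorm.

**Theorem 3.** *Assume (A) or (B). Take the clipped estimator, $\gamma=1$, cross-entropy with labels not all equal, and $K_0=\dots=K_{L-1}=K$ odd. If $l\ge3$ and $L-l\ge CK/\log K$, then $V_l\ge K^{(L-l)/3}$. In particular (6) fails, since its right side is at most $e^{O(L-l)}$.*

**Proof of Theorem 3.** Choose samples $b,b'$ with different labels, and a third sample $i$. Put $v=e_b-e_{b'}$ and $\tau=\mathbf 1-2e_i$.

With probability at least $\frac12$ we have $\Sigma^1\succeq\zeta'P$. In that case each column of $X^2$ independently equals $\tau$ with probability at least $c$. So all columns equal $\tau$ with probability at least $e^{-CK}$. Condition on this event, which depends only on $W^1$ and $W^2$.

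Every later hidden pre-activation column is $s\tau$ for an odd integer $s$, and its activation is $\operatorname{sign}(s)\tau$. Since $v\perp\mathbf 1,\tau$ and $|z_b|=|z_{b'}|\le n^{-1/2}$,
$$\mathcal A(s\tau)v=\psi(s)v,\qquad\psi(s)=(4ns^2/B^2+\varepsilon)^{-1/2}.$$
A tangent in direction $v$ therefore follows the recursion of Lemma 3, whose hypotheses hold for this $\psi$.

Samples $b$ and $b'$ have equal logits and different labels, so $g^\top v$ is a fixed nonzero vector. It follows that $\partial\mathcal L/\partial s^l_{bk}-\partial\mathcal L/\partial s^l_{b'k}$ has conditional mean zero and conditional variance at least $c\,\mathbb E|u^{L-1}|^2/K$. Hence $V_l\ge e^{-CK}(c\sqrt K)^{L-l}$, which gives the claim. ∎

## 6 Conclusion

BatchNorm replaces a growth factor of order $\sqrt K$ per layer by a constant $\rho$ that does not depend on width. This constant depends on the batch size and the estimator, and it can be adjusted through $\gamma$. It governs the gradient variance across order $K/\log K$ layers, after which rare collapsed batches can dominate. Global convergence for $4\le B\le9$, and batches that grow with the width, are not settled here.

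## Appendix

**Proof of Lemma 1.** Let $v_i=Pe_i/|Pe_i|$, and write $\sum'$ for $\frac nB\sum_i$. Then $\sum'v_iv_i^\top=P$ and $\sum'1=n$.

For $v=v_i$, write $\theta=tv+uy$ with $u=\sqrt{1-t^2}$. The vector $y$ is uniform on the unit sphere of $H\cap v^\perp$. It is independent of $t$, whose density is proportional to $(1-t^2)^{(n-3)/2}$. Abbreviate $h=D_{ii}=h(\gamma\sqrt n\,t)$, and put
$$\mu_1=\mathbb E[h^2u^2],\qquad\mu_2=\mathbb E[h^2u^4t^2].$$
We have $\mathbb Et^2=1/n$, and tilting the density by $u^4$ changes this value to $1/(n+4)$. Since $h^2$ is nonincreasing in $|t|$, Chebyshev's association inequality gives
$$\mathbb Eh^2\le\frac{n\mu_1}{n-1},\qquad\mu_2\le\frac{\mu_1}{n+4}.$$
Moreover,
$$\mathbb E\|PD\Pi\|^2=n\mu_1-\mathbb E|\Pi D\mathbf 1|^2/B. \tag{17}$$
The subtracted term is at most $\mathbb E|PD\mathbf 1|^2/B<\mathbb Eh^2$. So (17) exceeds $n\mu_1(n-2)/(n-1)$, which means
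$$\rho>\rho_1:=\frac{\gamma^2B\mu_1}{\lambda_*(n-1)}.$$

It remains to prove $\mathbb E|D\Pi\Lambda\theta|^2\le\mu_1\|\Lambda\|^2/(n-1)$. Since $\Pi\theta=0$, we may assume $\operatorname{tr}\Lambda=0$. Write $\Lambda=S+\Omega$, with $S$ symmetric and $\Omega$ antisymmetric. Then
$$(\Pi\Lambda\theta)_i=\sqrt{n/B}\;u\,\big[ut\,(v^\top Sv-y^\top Sy)+(u^2-t^2)v^\top Sy+v^\top\Omega y\big].$$
The first term in the bracket is even in $y$ and the other two are odd. Also,
$$\mathbb E\,y^\top Sy=-\frac{v^\top Sv}{n-1},\qquad\operatorname{Var}(y^\top Sy)\le\frac{2\|S\|^2}{n^2-1}.$$
Put $q=\sum'(v_i^\top Sv_i)^2\le\|S\|^2$. The cross terms between $S$ and $\Omega$ sum to a multiple of $\operatorname{tr}(S\Omega^\top)=0$. Using $(u^2-t^2)^2=1-4u^2t^2$, we get
$$\mathbb E|D\Pi\Lambda\theta|^2\le\mu_2\Big[\frac{n^2q}{(n-1)^2}+\frac{2n\|S\|^2}{n^2-1}\Big]+\frac{(\mu_1-4\mu_2)(\|S\|^2-q)+\mu_1\|\Omega\|^2}{n-1}.$$

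Regard the right side as a linear form in $\|\Omega\|^2$, $\|S\|^2-q$ and $q$. The first coefficient is $\mu_1/(n-1)$. The second is no larger, since $2n/(n+1)<4$. For $n\ge3$, the third satisfies
$$\mu_2\,\frac{n(n^2+3n-2)}{(n-1)^2(n+1)}\le\mu_2\,\frac{n+4}{n-1}\le\frac{\mu_1}{n-1}.$$
The three variables sum to $\|\Lambda\|^2$, which completes the proof. ∎

**Proof of Lemma 2.** By Tusnády's inequality (Bretagnolle and Massart, 1989), a sum $Y$ of $N$ uniform signs can be coupled with a standard normal $G$ so that $|Y-\sqrt N\,G|\le2+G^2$. Apply this independently to each type. This gives the first claim of (a).

Outside an event of probability $O(K^{-10})$, all $G_\tau^2\le20\log K$. In that case, with $r=CK^{-1/2}\log K$,
$$|Ps/\sqrt{K_j}-\xi|\le r,\qquad|Z_\tau-G_\tau|\le r\quad\text{whenever }N_\tau\ge\zeta'K.$$
A sign can then differ only if some $|\xi_i|\le r$. This has probability $O(r)$, which proves (a).

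For (b), the density of $\xi$ on $H$ is at most $Ce^{-c|\xi|^2}$. Since $\|A(\xi)\|\le C/|\xi|$ and $n\ge3$, the Gaussian integrand is bounded in $L^{5/4}$. The discrete integrand is $O(K^2)$. The exceptional event therefore contributes $O(K^{-2})$, and we discard it.

The region $|\xi|<2r$ has probability $O(r^3)$. It contributes $O(Kr^3\log K)=O(\delta)$ on the discrete side and $O(r\log K)$ on the Gaussian side.

Now let $|\xi|=t\ge2r$. Apart from the factor containing $h$, the formulas for $t\sqrt{K_j}\,\mathcal A(s)$ and $tA(\xi)$ agree to $O(r/t)$. The arguments of $h$ also agree to $O(r/t)$. The functions $h$ and $\operatorname{sign}$ have bounded variation, and each coordinate of a uniform $\theta$ has bounded density because $n\ge3$. So their oscillations over a distance $O(r/t)$ have spherical average $O(r/t)$. The remaining error is thus at most
$$Cr\log K\int_{2r}^\infty(1+t^{-3})\,t^{n-1}e^{-ct^2}\,dt=O(r\log^2K)=O(\delta).\qquad∎$$

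**Proof of Lemma 3.** Multiply both $u_i$ and $w_i$ by $x_i$. Then $s=\sum_iw_i$, and (8) applies with a single type. Put $N=K_j$, $N'=K_{j+1}$ and $\alpha=(x\cdot u)^2/N$. Conditionally on layer $j$,
$$\mathbb E(u_1')^2=\mathbb E\Big[\psi(s)^2\Big(1-\frac{s^2/N-1}{N-1}\Big)\Big](|u|^2-\alpha)+\frac{\mathbb E[s^2\psi(s)^2]}N\,\alpha .$$
Also $(\mathbb E\,x_1'u_1')^2=(\mathbb E[|s|\psi(s)])^2\alpha/N\le C\alpha/N$. Writing $v_j=\mathbb E|u^j|^2$, we obtain
$$v_{j+1}=N'q_N\big(v_j+O(\mathbb E\alpha_j+v_j/K)\big),\qquad\mathbb E\alpha_{j+1}\le v_{j+1}/N'+C\,\mathbb E\alpha_j .$$
Initially $v_l=q_{K_{l-1}}$ and $\mathbb E\alpha_l=v_l/K_l$.

Suppose $\mathbb E\alpha_j\le2v_j/K_j$. Then $v_{j+1}=N'q_Nv_j(1+O(1/K))\ge c\sqrt K\,v_j$, and hence $\mathbb E\alpha_{j+1}\le2v_{j+1}/K_{j+1}$ for large $K$. The lemma follows by induction. ∎
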